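\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbA}{\mathbb A}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bbW}{\mathbb W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stability of Residual Networks uniformly in depth and width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayer, Friz and Tapia bounded the sensitivity of a residual network to its input and weights in terms of the $p$-variation of the weights, for $p\in[1,3)$. Their estimate is uniform in the depth, but for Brownian-like weights it grows faster than exponentially in the width. We prove a pathwise estimate for the same range of $p$ that is uniform in both, and that contains theirs, up to constants depending on $p$, as the case of a single vector-valued neuron. Its hypothesis asks that the weights, applied to a test vector, split into a rough part spread over all neurons and a part of finite variation. We verify it for the usual random initializations plus an arbitrary update of finite variation in operator norm. For bounded smooth activations, the global Lipschitz constant of such a network is therefore bounded, with all its moments, independently of depth and width.
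\end{abstract}

\maketitle

\section{Introduction}

A residual network \cite{HZRS} of width $m$ and depth $N$ transforms its input $\xi$ through the updates
\begin{equation}\label{eq:net}
x_{k+1}=x_k+\theta_k\sigma(x_k),\qquad \theta_k=W_{k+1}-W_k,\qquad x_0=\xi,
\end{equation}
where the activation $\sigma$ acts on each neuron separately. In the critical scaling the matrices $\theta_k$ are initialized with independent entries of variance $1/(mN)$. The sequence $W$ then resembles a matrix Brownian motion, and this roughness can survive training \cite{CCRX}.

For this reason Bayer, Friz and Tapia \cite{BFT} studied the difference equation
\begin{equation}\label{eq:cde}
x_{k+1}=x_k+\sum_{\mu=1}^d f_\mu(x_k)(w^\mu_{k+1}-w^\mu_k)
\end{equation}
in the $p$-variation scale, for $1\le p<3$. Suppose the $f_\mu$ and their derivatives up to order $\lfloor p\rfloor+1$ are bounded by one. Their main theorem, in the form proved in \cite[Section 5]{BFT}, compares two solutions by
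\begin{equation}\label{eq:BFT}
\max_k|x_k-\tilde x_k|\le Ce^{C(\tn{w}_p^p+\tn{\tilde w}_p^p)}\bigl(|\xi-\tilde\xi|+\rho_p(w,\tilde w)\bigr).
\end{equation}
Here $\tn{\cdot}_p$ and $\rho_p$ are the $p$-variation norm and distance, augmented by iterated sums if $p\ge2$ (see Appendix~\ref{app}).

This bound does not depend on the depth, but it depends heavily on the width. Written as \eqref{eq:cde}, the network \eqref{eq:net} has $d=m^2$ driving components, and at initialization $\sum_\mu|w^\mu_N-w^\mu_0|$ is of order $m^{3/2}$. The constant in \eqref{eq:BFT} is then at least $\exp(cm^{3p/2})$. One cannot simply pass to the operator norm, since the resulting inequality is false (Proposition~\ref{prop:counter}). The aim of this paper is to remove the dependence on the width.

To treat \eqref{eq:net} and \eqref{eq:cde} together we allow vector-valued neurons. Let $X,F$ be finite-dimensional normed spaces and $\sigma\colon X\to F$. In \eqref{eq:net} we take $x_k\in X^m$ and linear maps $W_k\colon F^m\to X^m$. The usual network is the case $X=F=\R$, and \eqref{eq:cde} is the case $m=1$, $F=X^d$, $\sigma=(f_1,\dots,f_d)$. For $m$-tuples of vectors we put
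\[
|z|_1=\frac1m\sum_{\mu=1}^m|z^\mu|,\qquad |z|_2=\Bigl(\frac1m\sum_{\mu=1}^m|z^\mu|^2\Bigr)^{1/2},\qquad |z|_\infty=\max_\mu|z^\mu|.
\]
The operator norm with respect to $|\cdot|_2$ is $\|\cdot\|$, and $\|H\|_1=\sum_k\|H_{k+1}-H_k\|$.

Let $x,\tilde x$ solve \eqref{eq:net} with inputs $\xi,\tilde\xi$ and weights $W,\tilde W$. Our assumption on the activation is the following.
\begin{enumerate}[leftmargin=3em]
\item[$(\mathrm A_L)$] The derivatives of $\sigma$ of orders $1,\dots,\lfloor p\rfloor+1$ are continuous and bounded by $L$, and $|\sigma(x_k)|_2,|\sigma(\tilde x_k)|_2\le L$ for all $k$.
\end{enumerate}
The last requirement is automatic if $|\sigma|\le L$. Our assumption on the weights is called \emph{$(\omega,\varepsilon)$-regularity} and is defined in Section~\ref{sec:split}. It is a deterministic condition on $(W,\tilde W)$ alone, in which a control $\omega$ measures the size of the weights and $\varepsilon$ their distance.

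\begin{theorem}\label{thm:main}
Let $1\le p<3$. If $(\mathrm A_1)$ holds and $(W,\tilde W)$ is $(\omega,\varepsilon)$-regular, then
\begin{equation}\label{eq:main}
\max_{0\le k\le N}|x_k-\tilde x_k|_2\le e^{C\cN(\omega)}\bigl(|\xi-\tilde\xi|_2+\varepsilon\bigr).
\end{equation}
Here $C$ depends only on $p$, and $\cN(\omega)\le2+5\omega_{0,N}$ is defined in \eqref{eq:count}.

For equation \eqref{eq:cde}, every pair of drivers is $(\omega,\varepsilon)$-regular for each positive $\varepsilon\ge\rho_p(w,\tilde w)$, with $\omega_{0,N}\le C(1+\tn w_p^p+\tn{\tilde w}_p^p)$. Thus \eqref{eq:BFT} follows from the case $m=1$.
\end{theorem}

The gain appears for large $m$. Let $X=F=\R$. We call $W^0$ a \emph{standard initialization} if its increments $\theta^0_k$ have entries $\zeta_k^{\mu\nu}/\sqrt{mN}$, where the $\zeta_k^{\mu\nu}$ are centered $1$-Lipschitz functions of independent standard normal variables. Up to a constant factor, this covers normal, truncated normal and uniform weights.

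\begin{theorem}\label{thm:random}
Let $2<p<3$. There is a constant $C$, depending only on $p$, with the following property. For all $m,N\ge1$ and every standard initialization $W^0$ there is a random variable $Z\ge0$ with
\[
\mathbb P(Z>0)\le e^{-m},\qquad \E\,e^{mZ^2/4}\le2,
\]
such that the solutions with weights $W^0+H$ and $W^0+\tilde H$ satisfy
\[
\max_{0\le k\le N}|x_k-\tilde x_k|_2\le e^{C(1+L^p+LZ+L\|H\|_1+L\|\tilde H\|_1)}\bigl(|\xi-\tilde\xi|_2+L\|H-\tilde H\|_1\bigr).
\]
This holds simultaneously for all matrix sequences $H,\tilde H$, all $\xi,\tilde\xi\in\R^m$, all $L>0$ and all $\sigma$ satisfying $(\mathrm A_L)$.
\end{theorem}

For example, a $\tanh$ network at initialization is, with probability at least $1-e^{-m}$, Lipschitz on all of $\R^m$ with an absolute constant. Every moment of its Lipschitz constant is bounded uniformly in $m$ and $N$, which gives an average-case control of the kind anticipated in the introduction of \cite{BFT}. No relation between $m$ and $N$ is needed, and the inputs and the updates $H,\tilde H$ may be chosen after seeing $W^0$.

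\begin{remark}
Gradient descent produces updates of this type. Let $|\sigma|\le L$, and let the loss be a differentiable function of $x_N$ that is $1$-Lipschitz for $|\cdot|_2$. By Theorem~\ref{thm:random}, its gradient in $\theta_k$ has operator norm at most $L$ times the exponential factor. With a learning rate of order $1/N$, which is the scaling of \cite{YYZH}, any fixed number of steps therefore keeps $\|H\|_1$ bounded independently of $m$ and $N$ on the event $\{Z=0\}$.
\end{remark}

\begin{remark}
For unbounded smooth activations such as GELU or softplus, the bounds depend on the size of the features through $(\mathrm A_L)$. As in \cite{BFT}, ReLU is not covered. Unlike \cite{BFT}, we do not compute numerical values of the constants.
\end{remark}

Estimates like \eqref{eq:BFT} go back to Davie \cite{Dav}. They are known for every $p$ in terms of branched rough path norms \cite{FZ,ZY}, and in Banach spaces for Young drivers \cite{BNP}. For \eqref{eq:net} the norms involved again grow with $m$. Probabilistic analyses of the Brownian scaling, such as \cite{HY,MFBV}, fix the input before the weights are drawn. Zhang, Yu, Yi, Chen and Liu \cite{ZYYCL} bound the Jacobians of a residual ReLU network at $n$ given inputs, with failure probability of order $nN^2e^{-m}$. Global Lipschitz constants of random ReLU networks without skip connections are estimated in \cite{DFGSV}, with upper bounds that grow with the depth. Closest to Theorem~\ref{thm:random} is the work of Zhang and Hayou \cite{ZH}, whose estimates are uniform in depth and width for \emph{linear} residual networks with updates controlled in Frobenius norm. We know of no earlier Lipschitz bound for nonlinear networks in this scaling that is uniform in depth, width and input at once.

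The difficulty is that $x\mapsto\sigma(x)$, as a map for the norm $|\cdot|_2$, is uniformly in $m$ no better than Lipschitz, whereas rough path arguments need more derivatives. Its second derivative is, however, bounded as a map into $|\cdot|_1$. So it may be integrated against a rough signal that is bounded in $|\cdot|_\infty$, while against a signal of finite variation the Lipschitz property suffices. We split the weights into two such parts, and we let the splitting depend on the vector against which they are tested.

Several of our tools are borrowed. Discrete sewing is used as in \cite{BFT}, induction by bisection comes from \cite{Dav}, and controlled paths come from \cite{Gub}. Counting intervals on which a control is small, and treating an atypical Gaussian sample as a finite-variation shift of a typical one, are ideas of Cass, Litterer and Lyons \cite{CLL}. Our splitting of random weights runs Maurey's tensorization argument \cite{Mau} layer by layer, and is a discrete relative of F\"ollmer's drift \cite{Fol}.

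Section~\ref{sec:op} shows what the operator norm alone can achieve. Section~\ref{sec:tools} collects the analytic tools, and Section~\ref{sec:split} defines regularity. The estimate \eqref{eq:main} is proved in Section~\ref{sec:cde} and Theorem~\ref{thm:random} in Section~\ref{sec:random}. Appendix~\ref{app} proves the second part of Theorem~\ref{thm:main}.

\section{Stability in operator norm}\label{sec:op}

We write $W_{k,l}=W_l-W_k$ for the increments of a time series. The $q$-variation of an array $(\Xi_{k,l})$ on an interval $K$ is $\|\Xi\|_{q;K}=\max_{\cP}(\sum_{[k,l]\in\cP}|\Xi_{k,l}|^q)^{1/q}$, where $\cP$ ranges over the partitions of $K$. We omit $K$ if it equals $[0,N]$.

Under $(\mathrm A_1)$ the difference $z=x-\tilde x$ satisfies
\begin{equation}\label{eq:onestep}
|z_{k+1}|_2\le(1+\|\theta_k\|)|z_k|_2+\|\theta_k-\tilde\theta_k\|.
\end{equation}
Hence $\max_k|z_k|_2\le e^{\|W\|_1}(|z_0|_2+\|W-\tilde W\|_1)$ in every width. For Brownian weights $\|W\|_1$ is of order $\sqrt N$, so one would like to use the $p$-variation $\|W\|_p$ in operator norm instead. This is impossible for every $p>1$. Since $\|W\|_p$ decreases with $p$, it suffices to consider $p\le2$.

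\begin{proposition}\label{prop:counter}
Let $1<p\le2$ and let $\sigma\in C^1(\R)$ be bounded and not constant. There are $c,C>0$, depending only on $\sigma$, such that for all large $m$ some network of width $m$ with $\|W\|_p\le C$ has Lipschitz constant at least $\exp(cm^{(p-1)/2})$.
\end{proposition}

\begin{proof}
Choose $s_0,s_1,s$ with $\sigma'(s_0)>\sigma'(s_1)$ and $\sigma(s)\ne0$. Put $\lambda=m^{-1/2}$, $N=2\lfloor m^{p/2}\rfloor$ and $\xi=(s_0,s,\dots,s)$. Let the first row of $\theta_k$ be $((-1)^k\lambda,\frac{b_k}{m-1},\dots,\frac{b_k}{m-1})$ and let its other rows vanish, where
\[
b_{2j}=\frac{s_1-s_0-\lambda\sigma(s_0)}{\sigma(s)},\qquad b_{2j+1}=\frac{s_0-s_1+\lambda\sigma(s_1)}{\sigma(s)}.
\]
Then $\|\theta_k\|\le C\lambda$ and $\|\theta_k+\theta_{k+1}\|\le C\lambda^2$. So $\|W_{k,l}\|\le C\lambda+C\lambda^2(l-k)$, and $\|W\|_p\le C\lambda N^{1/p}+C\lambda^2N$ is bounded. The first neuron alternates between $s_0$ and $s_1$ while the others stay at $s$. For large $m$ this gives
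\[
\partial x_N^1/\partial\xi^1=\bigl((1+\lambda\sigma'(s_0))(1-\lambda\sigma'(s_1))\bigr)^{N/2}\ge e^{c\lambda N}.\qedhere
\]
\end{proof}

\section{Tools from rough analysis}\label{sec:tools}

From now on $C$ denotes constants that depend only on $p$. Intervals have integer endpoints in $[0,N]$. For $J=[s,t]$ we write $\Xi_J=\Xi_{s,t}$ and $|J|=t-s$, and $r\in J$ means $s\le r<t$. An interval of length one is a \emph{step}. For a normed space $Y$, the pairing of $(Y^*)^m$ with $Y^m$ is $\langle u,z\rangle=\frac1m\sum_\mu u^\mu(z^\mu)$. Products of $m$-tuples are taken coordinatewise.

\subsection{Controls and sewing}
A \emph{control} is an array $\varpi\ge0$ with $\varpi_{k,k}=0$ and $\varpi_{i,j}+\varpi_{j,n}\le\varpi_{i,n}$. The array $K\mapsto\|\Xi\|_{q;K}^q$ is a control. So are sums of controls, their powers with exponent at least one and, by H\"older's inequality, their weighted geometric means. The letter $\omega$ always denotes a control with $\omega_{k,l}>0$ for $k<l$, and
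\[
h_{k,l}:=\omega_{k,l}^{1/p}.
\]

\begin{lemma}\label{lem:partition}
Let $\varpi$ be a control and $\lambda>0$. Every interval $K$ has a partition into at most $1+2\varpi_K/\lambda$ intervals $J$, each of which is a step or satisfies $\varpi_J\le\lambda$.
\end{lemma}

\begin{proof}
From the current point $s$, go to the last $t$ with $\varpi_{s,t}\le\lambda$. Unless $t$ is the end of $K$, add the step $[t,t+1]$ and restart from $t+1$. Each full round creates at most two intervals and has $\varpi_{s,t+1}>\lambda$.
\end{proof}

We set
\begin{equation}\label{eq:count}
\cN(\omega)=\min_{\cP}\sum_{J\in\cP}(1+h_J),
\end{equation}
where $\cP$ ranges over the partitions of $[0,N]$ into steps and intervals with $\omega_J\le1$. Lemma~\ref{lem:partition} and $h_J\le1+\omega_J$ give $\cN(\omega)\le2+5\omega_{0,N}$.

For $i<j<n$ let $\delta\Xi_{i,j,n}=\Xi_{i,n}-\Xi_{i,j}-\Xi_{j,n}$. We recall the discrete Sewing Lemma with Young's classical proof.

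\begin{lemma}\label{lem:sew}
Let $\Xi$ take values in a normed space, and suppose $|\delta\Xi_{i,j,n}|\le\varpi_{i,n}^q$ on $K$ for a control $\varpi$ and some $q>1$. Then
\[
\Bigl|\sum_{r\in K}\Xi_{r,r+1}-\Xi_K\Bigr|\le2^q\Bigl(\sum_{n\ge1}n^{-q}\Bigr)\varpi_K^q.
\]
\end{lemma}

\begin{proof}
If a partition of $K$ has $n$ interior points, one of them has neighbours $i<j$ with $\varpi_{i,j}\le2\varpi_K/n$. Removing it changes the sum of $\Xi$ over the partition by at most $(2\varpi_K/n)^q$. Remove all interior points in turn.
\end{proof}

\subsection{Delocalized arrays}
The \emph{excess} of $z\in Y^m$ over the level $t\ge0$ is
\[
\ex(z,t)=\bigl|\bigl((|z^\mu|-t)_+\bigr)_\mu\bigr|_2=\min_{|z'|_\infty\le t}|z-z'|_2 .
\]
It is even in $z$ and nonincreasing in $t$, and it is subadditive and positively homogeneous in the pair $(z,t)$. Moreover
\begin{equation}\label{eq:excess}
|gz|_2\le t|g|_2+\ex(z,t)\qquad\text{for all }g\in[0,1]^m.
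\end{equation}

\begin{definition}\label{def:deloc}
An array of linear maps $T_{k,l}\colon F^m\to Y^m$ is \emph{delocalized} on $J$ if
\[
\sum_{I\in\cP}\ex(T_Iy,h_I)\le h_K
\]
whenever $|y|_2\le1$, $K\subset J$, and $\cP$ is a family of non-overlapping subintervals of $K$.
\end{definition}

In particular $\|T_I\|\le2h_I$. The next lemma allows the vector $y$ to move with the interval.

\begin{lemma}\label{lem:moving}
Let $2\le p<3$, and let $T$ be delocalized on $J$, where $\omega_J\le1$. Suppose $|y_k|_2\le1$ and $|y_{k,l}|_2\le3h_{k,l}$ on $J$. Then, for a suitable $C$, the array $\ex(T_{k,l}y_k,Ch_{k,l})$ has $\frac32$-variation at most $Ch_K$ on every $K\subset J$.
\end{lemma}

\begin{proof}
Put $\kappa=3/(1-2^{-1/p})$ and $\kappa'=9/(1-2^{2/3-2/p})$, which is positive because $p<3$. Let $k_I$ be the left endpoint of $I$. We claim that for $K=[s,t]\subset J$ and every family $\cP$ of non-overlapping subintervals of $K$,
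\begin{equation}\label{eq:claim}
\Bigl(\sum_{I\in\cP}\ex(T_Iy_{s,k_I},\kappa h_Kh_I)^{3/2}\Bigr)^{2/3}\le\kappa'h_K^2 .
\end{equation}
We use induction on $t-s$, the case $t=s$ being empty. Let $c<t$ be the last index with $\omega_{s,c}\le\omega_K/2$. Then also $\omega_{c+1,t}\le\omega_K/2$.

To the intervals $I\subset[s,c]$ we apply the induction hypothesis directly. For $I\subset[c+1,t]$ we use $\kappa h_K\ge\kappa h_{c+1,t}+3h_K$ to bound the excess in \eqref{eq:claim} by
\[
\ex(T_Iy_{c+1,k_I},\kappa h_{c+1,t}h_I)+\ex(T_Iy_{s,c+1},3h_Kh_I).
\]
The first terms are covered by the induction hypothesis. The second terms sum to at most $3h_K^2$, since $T$ is delocalized. At most one further interval remains, namely one containing the step $[c,c+1]$, and its excess is at most $6h_K^2$. By Minkowski's inequality the left side of \eqref{eq:claim} is at most
\[
\kappa'(h_{s,c}^3+h_{c+1,t}^3)^{2/3}+9h_K^2\le(2^{2/3-2/p}\kappa'+9)h_K^2=\kappa'h_K^2 .
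\]
This proves the claim. Finally write $y_{k_I}=y_s+y_{s,k_I}$, apply Definition~\ref{def:deloc} to $y_s$, and use $h_K\le1$.
\end{proof}

\section{Splitting time series}\label{sec:split}

\begin{definition}
A \emph{splitting} of a sequence $(g_r)_{r\in J}$ of $m$-tuples is a decomposition $g_r=a_r+b_r$ such that, with $A_K=\sum_{r\in K}a_r$,
\[
|A_K|_\infty\le h_K\quad\text{and}\quad\sum_{r\in K}|b_r|_2\le h_K\qquad\text{for all }K\subset J.
\]
\end{definition}

\begin{definition}\label{def:young}
For $1\le p<2$, the pair $(W,\tilde W)$ is \emph{$(\omega,\varepsilon)$-regular} if $(\theta_r^*u)_{r\in[0,N]}$ has a splitting for every $u\in(X^*)^m$ with $|u|_2\le1$, and if $\|\tilde W_K\|\le2h_K$ and $\|W_K-\tilde W_K\|\le\varepsilon h_K$ for all $K$.
\end{definition}

For $p\ge2$ we need second-order information, and the test vector must be allowed to depend on the layer. A \emph{test} on an interval $J$ is a sequence $(\varphi_r,\tilde\varphi_r)_{r\in J}$ of pairs of elements of $(X^*)^m$. Given a family $\cU$ of tests, take those whose interval contains $K$ and restrict them to $K$. We denote the absolutely convex hull of these restrictions by $\cU(K)$.

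For $a\in F^*$ and $v\in X$, let $a\otimes v$ be the functional $\Phi\mapsto a(\Phi v)$ on $\mathcal L(X,F)$. Its norm is $|a||v|$. To a sequence $(a_r)$ in $(F^*)^m$ we attach the linear maps
\[
\bbA_{k,l}\,y=\sum_{r=k}^{l-1}a_r\otimes W_{k,r}y=\sum_{r=k}^{l-1}A_{r+1,l}\otimes\theta_ry,\qquad y\in F^m.
\]
They vanish on steps and satisfy Chen's identity $\delta\bbA_{i,j,n}y=A_{j,n}\otimes W_{i,j}y$. We define $\tilde\bbA$ in the same way from $\tilde a$ and $\tilde W$.

\begin{definition}\label{def:rough}
For $2\le p<3$, the pair $(W,\tilde W)$ is \emph{$(\omega,\varepsilon)$-regular} if the increments of $W$ and of $\tilde W$ are delocalized on $[0,N]$ and there is a family $\cU$ of tests as follows. The constant tests $(u,u)$ with $|u|_2\le1$ belong to $\cU([0,N])$. Every test in $\cU$, with interval $J$, has splittings
\[
\theta_r^*\varphi_r=a_r+b_r,\qquad\tilde\theta_r^*\tilde\varphi_r=\tilde a_r+\tilde b_r\qquad(r\in J)
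\]
with these three properties.
\begin{enumerate}[label=(R\arabic*)]
\item $|A_K-\tilde A_K|_\infty\le\varepsilon h_K$ and $\sum_{r\in K}|b_r-\tilde b_r|_2\le\varepsilon h_K$ for all $K\subset J$.
\item For $K=[k,l]\subset J$ with $k<l$, and $\Phi\in\mathcal L(X,F)^m$ with $|\Phi|_2\le1$,
\[
h_K^{-1}\bigl(\Phi^*A_{r+1,l},\,\Phi^*\tilde A_{r+1,l}\bigr)_{r\in K}\in\cU(K).
\]
\item The arrays $\bbA/h$ and $\tilde\bbA/h$ are delocalized on $J$.
\end{enumerate}
\end{definition}

In both regimes, testing against constants shows that
\begin{equation}\label{eq:opnorm}
\|W_K\|,\|\tilde W_K\|\le2h_K,\qquad\|W_K-\tilde W_K\|\le2\varepsilon h_K .
\end{equation}
For $p\ge2$, (R3) also gives $\|\bbA_K\|,\|\tilde\bbA_K\|\le2h_K^2$.

\section{Controlled difference equations in arbitrary width}\label{sec:cde}

In this section the hypotheses of Theorem~\ref{thm:main} are in force. We write $z=x-\tilde x$, $y_k=\sigma(x_k)$ and $\Phi_k=D\sigma(x_k)$, and likewise for $\tilde x$. Both regimes reduce to the same local estimate.

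\begin{lemma}\label{lem:global}
Suppose there are $h_0,C_0>0$, depending only on $p$, with the following property. For every $J=[s,t]$ with $h_J\le h_0$ there is a finite $M\ge0$ such that $|z_K|_2\le Mh_K$ for all $K\subset J$ and
\begin{equation}\label{eq:local}
M\le3\Delta+C_0(\Delta+M)h_J,\qquad\text{where }\Delta:=\varepsilon+\max_{s\le k\le t}|z_k|_2 .
\end{equation}
Then \eqref{eq:main} holds.
\end{lemma}

\begin{proof}
Decrease $h_0$ so that $C_0h_0\le\frac12$ and $7h_0\le\frac12$. If $h_J\le h_0$, then $M\le7\Delta$, and hence $\Delta\le\varepsilon+|z_s|_2+\Delta/2$. So $\varepsilon+|z|_2$ grows by a factor of at most $2$ on $J$. On a step $J$ it grows by a factor of at most $1+2h_J$, by \eqref{eq:onestep} and \eqref{eq:opnorm}. By Lemma~\ref{lem:partition} it therefore grows by at most $3^{1+2h_0^{-p}}$ on any interval with $\omega_J\le1$. Multiply these factors along a minimizing partition in \eqref{eq:count}.
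\end{proof}

\subsection{The Young regime}

\begin{proof}[Proof of \eqref{eq:main} for $1\le p<2$]
We first show by induction on $|K|$ that $|x_K|_2\le3h_K$ if $h_K\le h_0$ and $h_0$ is small. The array $\Xi_{i,j}=W_{i,j}y_i$ has $\delta\Xi_{i,j,n}=-W_{j,n}y_{i,j}$. On $K$ this has norm at most $6h_{i,n}^2$, by the induction hypothesis. Since $2/p>1$, Lemma~\ref{lem:sew} gives $|x_K|_2\le2h_K+Ch_K^2\le3h_K$. The same holds for $\tilde x$.

Now let $h_J\le h_0$, $M=\max_{K\subset J}|z_K|_2/h_K$ and $g_k=y_k-\tilde y_k$. On $J$ we have $|g_k|_2\le\Delta$. Coordinatewise $|g_{i,j}|\le|z_{i,j}|+|\tilde x_{i,j}||z_i|$, so by Cauchy--Schwarz
\[
|g_{i,j}|_1\le(M+3\Delta)h_{i,j}.
\]
For $|u|_2\le1$, split $\theta_r^*u=a_r+b_r$. Then for $K\subset J$
\[
\langle u,z_K\rangle=\sum_{r\in K}\langle a_r,g_r\rangle+\sum_{r\in K}\langle b_r,g_r\rangle+\Bigl\langle u,\sum_{r\in K}(\theta_r-\tilde\theta_r)\tilde y_r\Bigr\rangle .
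\]
For the first sum we sew $\langle A_{i,j},g_i\rangle$, whose $\delta$ is bounded by $|A_{j,n}|_\infty|g_{i,j}|_1$. This bounds the sum by $\Delta h_K+C(\Delta+M)h_K^2$. The second sum is at most $\Delta h_K$. For the third we sew $(W_{i,j}-\tilde W_{i,j})\tilde y_i$ and obtain $\varepsilon h_K+C\varepsilon h_K^2$. Taking the supremum over $u$ and $K$ gives \eqref{eq:local}.
\end{proof}

\subsection{The case $2\le p<3$}
For a test in $\cU$, with its splitting, we put
\[
\bbX_{k,l}=\sum_{r=k}^{l-1}a_r\otimes x_{k,r}=\sum_{r=k}^{l-1}A_{r+1,l}\otimes x_{r,r+1}.
\]
This array vanishes on steps, and $\delta\bbX_{i,j,n}=A_{j,n}\otimes x_{i,j}$. We define $\tilde\bbX$ from $\tilde a$ and $\tilde x$. We also use the remainders
\[
R_{k,l}=x_{k,l}-W_{k,l}y_k,\qquad Q(x,v)=\sigma(x+v)-\sigma(x)-D\sigma(x)v .
\]

\begin{lemma}\label{lem:apriori}
There is $h_0\in(0,\frac16]$, depending only on $p$, such that the following bounds hold for $K=[k,l]$ with $h_K\le h_0$ and every test in $\cU$ whose interval contains $K$:
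\[
|R_K|_2\le6h_K^2,\qquad|x_K|_2\le3h_K,\qquad|\bbX_K-\bbA_Ky_k|_2\le Ch_K^3 .
\]
In particular $|\bbX_K|_2\le Ch_K^2$. The same holds for $\tilde x$.
\end{lemma}

\begin{proof}
The first bound implies the second, and we prove it by induction on $|K|$. On steps $R$ vanishes. Fix a test and let $\Xi_{i,j}=\langle A_{i,j},y_i\rangle+\langle\bbA_{i,j}y_i,\Phi_i\rangle$. By Chen's identity,
\[
-\delta\Xi_{i,j,n}=\langle A_{j,n},Q(x_i,x_{i,j})+\Phi_iR_{i,j}\rangle+\langle\bbA_{j,n}y_j,\Phi_j\rangle-\langle\bbA_{j,n}y_i,\Phi_i\rangle .
\]
Here $[i,j]$ is shorter than $K$. Since $|Q(x_i,x_{i,j})|_1\le\frac12|x_{i,j}|_2^2$ and $|y_{i,j}|_2,|\Phi_{i,j}|_2\le|x_{i,j}|_2$, the induction hypothesis gives $|\delta\Xi_{i,j,n}|\le(\frac92+6+12)h_{i,n}^3$. Lemma~\ref{lem:sew} yields $|\sum_{r\in K}\langle a_r,y_{k,r}\rangle|\le2h_K^2+Ch_K^3$. Also $|\sum_{r\in K}\langle b_r,y_{k,r}\rangle|\le3h_K^2$. So for small $h_0$
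\[
\Bigl|\sum_{r\in K}\langle\varphi_r,\theta_ry_{k,r}\rangle\Bigr|\le6h_K^2 .
\]
This inequality passes to $\cU(K)$, and hence to the constant tests. As $R_K=\sum_{r\in K}\theta_ry_{k,r}$, the induction is complete.

The array $\bbX_{i,j}-\bbA_{i,j}y_i$ vanishes on steps. Its $\delta$ equals $A_{j,n}\otimes R_{i,j}+\bbA_{j,n}y_{i,j}$, which has norm at most $12h_{i,n}^3$. Lemma~\ref{lem:sew} gives the third bound.
\end{proof}

The solution inherits delocalization from the weights.

\begin{lemma}\label{lem:beta}
In the setting of Lemma~\ref{lem:apriori} there is a control $\beta$ on $K$ such that, for all $I\subset K$,
\[
\ex(x_I,Ch_I)\le\beta_I^{2/3},\qquad\ex(\bbX_I,Ch_I^2)\le h_I\beta_I^{2/3},\qquad\beta_I^{2/3}\le Ch_I .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:moving} to $T=W$ and to $T=\bbA/h$. By Lemma~\ref{lem:apriori}, the arrays $x_{i,j}$ and $\bbX_{i,j}/h_{i,j}$ differ from the respective $T_{i,j}y_i$ by at most $Ch_{i,j}^2$ in $|\cdot|_2$. Since $3/p>1$, the $\frac32$-variation of $h^2$ on $I$ is at most $h_I^2\le h_I$. So the array $\ex(x_{i,j},Ch_{i,j})+\ex(\bbX_{i,j}/h_{i,j},Ch_{i,j})$ has $\frac32$-variation at most $Ch_I$ on $I$. Let $\beta_I$ be this variation raised to the power $\frac32$.
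\end{proof}

\begin{proof}[Proof of \eqref{eq:main} for $2\le p<3$]
Let $h_J\le h_0$. Let $M$ be the least number such that
\begin{equation}\label{eq:M}
\Bigl|\sum_{r\in K}\bigl(\langle\varphi_r,x_{r,r+1}\rangle-\langle\tilde\varphi_r,\tilde x_{r,r+1}\rangle\bigr)\Bigr|\le Mh_K
\end{equation}
for all $K\subset J$ and all tests in $\cU$ whose interval contains $K$. It is finite, because each summand equals $\langle a_r+b_r,y_r\rangle-\langle\tilde a_r+\tilde b_r,\tilde y_r\rangle$ and so is bounded by $4h_K$. The bound \eqref{eq:M} passes to $\cU(K)$. Applied to the constant tests and to the tests in (R2), it gives
\begin{equation}\label{eq:Mcons}
|z_K|_2\le Mh_K,\qquad|\bbX_K-\tilde\bbX_K|_2\le Mh_K^2 .
\end{equation}
We now fix a test and an interval $K\subset J$, and estimate the left side of \eqref{eq:M}.

\smallskip\noindent\textbf{Step 1.} By (R1), the terms containing $b$ and $\tilde b$ contribute at most $\Delta h_K$. The other terms add up to $\sum_{r\in K}\Xi_{r,r+1}$, where
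\[
\Xi_{i,j}=\langle A_{i,j},y_i\rangle+\langle\bbX_{i,j},\Phi_i\rangle-\langle\tilde A_{i,j},\tilde y_i\rangle-\langle\tilde\bbX_{i,j},\tilde\Phi_i\rangle .
\]
By (R1), Lemma~\ref{lem:apriori} and \eqref{eq:Mcons}, $|\Xi_K|\le\Delta h_K+C(\Delta+M)h_K^2$.

\smallskip\noindent\textbf{Step 2.} Fix $i<j<n$ with $[i,n]\subset K$. Abbreviate $v=x_{i,j}$, $\tilde v=\tilde x_{i,j}$, $h=h_{i,n}$ and $\beta=\beta_{i,n}$. Then
\begin{align*}
-\delta\Xi_{i,j,n}={}&\langle A_{j,n},Q(x_i,v)-Q(\tilde x_i,\tilde v)\rangle+\langle\bbX_{j,n},\Phi_{i,j}-\tilde\Phi_{i,j}\rangle\\
&+\langle A_{j,n}-\tilde A_{j,n},Q(\tilde x_i,\tilde v)\rangle+\langle\bbX_{j,n}-\tilde\bbX_{j,n},\tilde\Phi_{i,j}\rangle .
\end{align*}
The second line is bounded by $C(\varepsilon+M)h^3$. For the first line let $g=\min(|v|,1)\in[0,1]^m$, so that $|g|_2\le3h$. In each coordinate, $|\partial_xQ(x,v)|\le\min(\frac12|v|^2,2|v|)$ and $|\partial_vQ(x,v)|\le|v|$. The $x$-derivative of $D\sigma(x+v)-D\sigma(x)$ is bounded by $\min(|v|,2)$. Hence, coordinatewise,
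\begin{align*}
|Q(x_i,v)-Q(\tilde x_i,\tilde v)|&\le2g|v||z_i|+(|v|+|\tilde v|)|z_{i,j}|,\\
|\Phi_{i,j}-\tilde\Phi_{i,j}|&\le2g|z_i|+|z_{i,j}| .
\end{align*}
By \eqref{eq:excess} and Lemma~\ref{lem:beta},
\[
|gv|_2\le Ch^2+\beta^{2/3},\qquad|g\,\bbX_{j,n}|_2\le Ch^3+h\beta^{2/3}.
\]
Using Cauchy--Schwarz, $|A_{j,n}|_\infty\le h$ and \eqref{eq:Mcons}, we conclude that
\[
|\delta\Xi_{i,j,n}|\le C(\Delta+M)\,h\,(h^2+\beta^{2/3})\le C(\Delta+M)\,\omega_{i,n}^{1/p}(\omega_{i,n}+\beta_{i,n})^{2/3}.
\]
The last inequality holds because $\omega_{i,n}\le1$ and $2/p>2/3$.

\smallskip\noindent\textbf{Step 3.} The right side is a control raised to the power $\frac1p+\frac23>1$, and $(\omega_K+\beta_K)^{2/3}\le Ch_K$. So Lemma~\ref{lem:sew} gives
\[
\Bigl|\sum_{r\in K}\Xi_{r,r+1}-\Xi_K\Bigr|\le C(\Delta+M)h_K^2 .
\]
Together with Step 1, this bounds the left side of \eqref{eq:M} by $2\Delta h_K+C(\Delta+M)h_K^2$, with $C$ independent of the test. The minimality of $M$ gives \eqref{eq:local}, and Lemma~\ref{lem:global} finishes the proof.
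\end{proof}

\section{Randomly initialized weights}\label{sec:random}

Let $X=F=\R$ and $2<p<3$, and put $\alpha=1/p<\frac12$. Until the final proof we assume that $N\ge2$ is a power of two. We write $\tau_K=|K|/N$ and denote by $\mathcal D$ the set of dyadic subintervals of $[0,N]$ of length at least one. Every interval can be partitioned into members of $\mathcal D$, with at most two of each length.

We use two facts about a standard Gaussian vector $\gamma$ in $\R^n$. Maurey's inequality \cite{Mau} states that for measurable $f\colon\R^n\to[0,\infty]$ with $\E e^{-f(\gamma)}>0$,
\begin{equation}\label{eq:tau}
\E\exp\Bigl(\inf_{a}\bigl\{f(a)+\tfrac14|\gamma-a|^2\bigr\}\Bigr)\le\frac1{\E e^{-f(\gamma)}} .
\end{equation}
Applied to $f\circ\psi$, it gives the same inequality with $\gamma$ replaced by $\psi(\gamma)$, for any $1$-Lipschitz $\psi\colon\R^n\to\R$. Second, if such a variable is centered, then $\E e^{\lambda\psi(\gamma)}\le e^{\lambda^2/2}$ for all real $\lambda$ \cite[Chapter 5]{Led}.

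\subsection{Adapted splittings}
Condition (R2) turns the rough part of a splitting into a new test, which at layer $r$ involves only later layers. We therefore construct splittings backwards in depth. Let $\cF_r$ be generated by $\theta^0_r,\dots,\theta^0_{N-1}$, with $\cF_N$ trivial.

\begin{lemma}\label{lem:adapted}
There is $\kappa=\kappa(p)$ with the following property. Let $\varphi_r\in\R^m$ with $|\varphi_r|_2\le1$, and $c_{I,r}\in[-1,1]^m$ for $r\in I\in\mathcal D$, be $\cF_{r+1}$-measurable. Let $g_r=(\theta_r^0)^*\varphi_r$ for all $r$, or $g_r=\theta_r^0\varphi_r$ for all $r$. Then $g_r=a_r+b_r$ with $\cF_r$-measurable $a_r$ such that, surely,
\[
|A_K|_\infty\le\kappa\tau_K^\alpha\quad\text{for all }K,\qquad\Bigl|\sum_{r\in I}c_{I,r}a_r\Bigr|_\infty\le\kappa\tau_I^\alpha\quad\text{for all }I\in\mathcal D,
\]
and such that, for all $s\ge0$,
\begin{equation}\label{eq:tail}
\mathbb P\Bigl(N\sum_r|b_r|_2^2>4(s+1)\Bigr)\le e^{-ms}.
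\end{equation}
\end{lemma}

\begin{proof}
Given $\cF_{r+1}$, the coordinates of $\sqrt Ng_r$ are independent, since they use different columns or different rows of $\theta_r^0$. Each is a centered $1$-Lipschitz function of a standard Gaussian vector. We construct one coordinate of $a$ and suppress its index. For $I\in\mathcal D$ let
\[
S_{I,k}=\sum_{r\in I,\,r\ge k}a_r,\qquad S'_{I,k}=\sum_{r\in I,\,r\ge k}c_{I,r}a_r,\qquad n_{I,k}=\#\{r\in I:r<k\},
\]
and define
\[
G_k=\frac1{16}\sum_{I\in\mathcal D}\tau_I^2\Bigl(\cosh\frac{S_{I,k}}{\sqrt{\tau_I}}+\cosh\frac{S'_{I,k}}{\sqrt{\tau_I}}\Bigr)\exp\frac{n_{I,k}}{2|I|}.
\]
Since $\sum_I\tau_I^2\le2$, we have $G_N\le\sqrt e/4<\frac12$.

Suppose $a_{k+1},\dots,a_{N-1}$ have been chosen with $G_{k+1}<1$. Write $G_k(a)$ for the value of $G_k$ when $a_k=a$. This is a convex function of $a$. For $|c|\le1$, the bound on exponential moments gives
\[
\E\Bigl[\cosh\frac{S+cg_k}{\sqrt{\tau_I}}\Bigm|\cF_{k+1}\Bigr]\le e^{1/(2|I|)}\cosh\frac S{\sqrt{\tau_I}},
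\]
and hence $\E[G_k(g_k)\mid\cF_{k+1}]\le G_{k+1}$. These conditional expectations are integrals over layer $k$, so the inequalities hold for every value of the later layers.

The function $f(a)=-\log(1-G_k(a))_+$ is nonnegative, convex and lower semicontinuous, and $\E[e^{-f(g_k)}\mid\cF_{k+1}]\ge1-G_{k+1}>0$. Let $a_k$ be the unique minimizer of $f(a)+\frac N4(g_k-a)^2$, and let $b_k=g_k-a_k$. Then $a_k$ is a measurable function of $g_k$ and the later layers, and $G_k<1$. By \eqref{eq:tau},
\[
\E\Bigl[\frac{e^{Nb_k^2/4}}{1-G_k}\Bigm|\cF_{k+1}\Bigr]\le\frac1{1-G_{k+1}} .
\]
Multiply these inequalities over the $m$ conditionally independent coordinates and iterate over $k$. This gives $\E\exp(\frac{mN}4\sum_r|b_r|_2^2)\le2^m$, which implies \eqref{eq:tail}.

Finally, $G_0<1$ gives $|S_{I,0}|,|S'_{I,0}|\le\sqrt{\tau_I}\log(32/\tau_I^2)\le C\tau_I^\alpha$ for $I\in\mathcal D$. Summing over a dyadic partition of $K$ gives the bound on $A_K$.
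\end{proof}

\subsection{Regularity of the initialization}

\begin{proposition}\label{prop:regular}
There is an event of probability at least $1-e^{-m}$ on which the following holds. For all $L>0$, all $H,\tilde H$ and every positive $\varepsilon\ge\|H-\tilde H\|_1$, the pair $(LW^0+H,LW^0+\tilde H)$ is $(\omega,\varepsilon)$-regular for a control with
\[
\cN(\omega)\le C(1+L^p+\|H\|_1+\|\tilde H\|_1).
\]
\end{proposition}

\begin{proof}
Let $\cS$ be a $\frac12$-net in the unit ball of $(\R^m,|\cdot|_2)$ with at most $5^m$ points. The unit ball lies in twice the absolutely convex hull of $\cS$.

Let $\mathcal I$ be the set of unions of two adjacent dyadic intervals of equal length. If $K\subset I\in\mathcal I$ and $|K|\ge1$, there is $I'\in\mathcal I$ with
\begin{equation}\label{eq:cover}
K\subset I'\subset I,\qquad|I'|\le4|K| .
\end{equation}
Indeed, let $2^j$ be the least power of two with $2^j\ge|K|$. If $2^{j+1}\ge|I|$, take $I'=I$. Otherwise two adjacent dyadic intervals of length $2^j$ inside $I$ cover $K$.

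\smallskip\noindent\textbf{Step 1.} We build a tree. Each node carries an interval $I\in\mathcal I$ and a sequence $\varphi$ as in Lemma~\ref{lem:adapted}. It also carries the decomposition $(\theta_r^0)^*\varphi_r=a_r+b_r$ that the lemma provides with $c=0$. The nodes of generation $0$ have $I=[0,N]$ and $\varphi_r=u\in\cS$. A node has one child for each $\Phi\in\cS$ and each $I'=[s,t]\in\mathcal I$ with $I'\subset I$. This child carries $I'$ and the sequence
\[
\varphi'_r=\frac{\Phi A_{r+1,t}}{\kappa\tau_{I'}^\alpha}\quad(r\in I'),\qquad\varphi'_r=0\quad(r\notin I').
\]
Again $\varphi'_r$ is $\cF_{r+1}$-measurable and $|\varphi_r'|_2\le1$.

For every node and every $y\in\cS$ we apply the lemma once more, to $\theta_r^0y$, with multipliers $c_{[s,t],r}=A_{r+1,t}/(\kappa\tau_{s,t}^\alpha)$. We obtain $\theta_r^0y=a'_r+b'_r$ with
\begin{equation}\label{eq:cross}
|A'_{k,l}|_\infty\le\kappa\tau_{k,l}^\alpha,\qquad\Bigl|\sum_{r=k}^{l-1}A_{r+1,l}\,a'_r\Bigr|_\infty\le C\tau_{k,l}^{2\alpha}
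\end{equation}
for all $k<l$. To see the second bound, partition $[k,l]$ dyadically. A piece $[s,t]$ contributes $\sum_{r=s}^{t-1}A_{r+1,t}a'_r+A_{t,l}A'_{s,t}$, whose norm is at most $2\kappa^2\tau_{k,l}^\alpha\tau_{s,t}^\alpha$.

\smallskip\noindent\textbf{Step 2.} Consider the nodes of generation $\ell$ with $\tau_I=2^{-n}$, and put $q=(\ell+1)(n+1)$. Fewer than $2^{n+2}$ intervals of $\mathcal I$ have $\tau\ge2^{-n}$. These nodes therefore account for at most
\[
5^{m(\ell+1)}\,2^{(n+2)\ell}\,(1+5^m)\le e^{4mq}
\]
applications of Lemma~\ref{lem:adapted}. In each of them we use \eqref{eq:tail} with $s=1+6q$. The total probability of failure is at most $e^{-m}\sum_{\ell,n\ge0}e^{-2(\ell+1)(n+1)}\le e^{-m}$.

From now on we work on the complementary event, where $N\sum_r|b_r|_2^2$ and $N\sum_r|b'_r|_2^2$ are at most $32q$. For $K\subset I$ we have $\tau_K\le2^{-n}$. Since $\alpha<\frac12$, Cauchy--Schwarz gives
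\begin{equation}\label{eq:bv}
\sum_{r\in K}\bigl(|b_r|_2+|b'_r|_2\bigr)\le2\sqrt{32q\tau_K}\le C2^\ell\tau_K^\alpha .
\end{equation}

\smallskip\noindent\textbf{Step 3.} Let $W=LW^0+H$ and $\tilde W=LW^0+\tilde H$. With a large constant $C_1=C_1(p)$, define
\[
\eta_K=\|H\|_{1;K}+\|\tilde H\|_{1;K}+\varepsilon^{-1}\|H-\tilde H\|_{1;K},\qquad\omega_K=C_1^p(L^p\tau_K+\eta_K^p).
\]
Then $h_K\ge C_1\max(L\tau_K^\alpha,\eta_K)$. For each node, of generation $\ell$ say, we put into $\cU$ the test $2^{1-\ell}(\varphi_r,\varphi_r)_{r\in I}$. The nodes of generation $0$ ensure that $\cU([0,N])$ contains the required constants. We decompose
\[
\theta_r^*(2^{1-\ell}\varphi_r)=2^{1-\ell}La_r+2^{1-\ell}\bigl(Lb_r+H_{r,r+1}^*\varphi_r\bigr),
\]
and likewise for $\tilde W$, with the same first term. By Lemma~\ref{lem:adapted} and \eqref{eq:bv}, these are splittings if $C_1$ is large. The differences of their second terms have total norm at most $2\varepsilon\eta_K$ on $K$. So (R1) holds.

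For (R2), let $K=[k,l]\subset I$ and $\Phi\in\cS$. Take $I'=[s,t]$ from \eqref{eq:cover}, and let $\varphi'$ belong to the child indexed by $\Phi$ and $I'$. Put $u=\Phi A_{l,t}/(\kappa\tau_{I'}^\alpha)$, so that $|u|_2\le1$. For $r\in K$,
\[
\frac{2^{1-\ell}L\,\Phi A_{r+1,l}}{h_K}=\frac{L\kappa\tau_{I'}^\alpha}{h_K}\bigl(2\cdot2^{-\ell}\varphi'_r-2^{1-\ell}u\bigr).
\]
Both $2^{-\ell}(\varphi',\varphi')$ and $(u,u)$ restrict to members of $\cU(K)$. The absolute values of their coefficients add up to at most $8\kappa/C_1\le\frac12$. By linearity in $\Phi$, (R2) follows on the whole unit ball.

For (R3), let $y\in\cS$ and $B=[k,l]\subset I$. The array $\bbA$ attached to our test satisfies
\[
\bbA_By=2^{1-\ell}L^2\sum_{r\in B}A_{r+1,l}\,a'_r+2^{1-\ell}L\sum_{r\in B}A_{r+1,l}\bigl(Lb'_r+H_{r,r+1}y\bigr).
\]
By \eqref{eq:cross}, the first term is at most $h_B^2/2$ in $|\cdot|_\infty$. Since $L|A_{r+1,l}|_\infty\le h_B$, we get
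\[
\ex\bigl(\bbA_By/h_B,\,h_B/2\bigr)\le2^{1-\ell}\sum_{r\in B}\bigl(L|b'_r|_2+\|H_{r,r+1}\|\bigr).
\]
Using a node of generation $0$, we get in the same way, for every interval $B$,
\[
\ex(W_By,h_B/2)\le\sum_{r\in B}\bigl(L|b'_r|_2+\|H_{r,r+1}\|\bigr).
\]
By \eqref{eq:bv}, either right side sums to at most $h_K/2$ over non-overlapping $B\subset K$. Subadditivity and homogeneity of the excess now give Definition~\ref{def:deloc} for all $|y|_2\le1$. The same argument applies to $\tilde W$, so the pair is $(\omega,\varepsilon)$-regular.

\smallskip\noindent\textbf{Step 4.} The control $\varpi=C_1^pL^p\tau+C_1\eta$ is additive. We have $h_J\le1+\varpi_J$, and $\varpi_J\le1$ implies $\omega_J\le1$. Lemma~\ref{lem:partition} therefore gives $\cN(\omega)\le2+5\varpi_{0,N}$. Since $\eta_{0,N}\le\|H\|_1+\|\tilde H\|_1+1$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
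Append layers with zero weights until the depth is a power of two $N'\ge2$, with $N'\le2N$. Then divide the weights by $\sqrt{N'/N}$ and multiply $\sigma$ by the same factor. This changes only the constants, so we may assume that $N$ is a power of two.

Write $W^0=W^0(\gamma)$, with $\gamma$ standard Gaussian in $\R^{m^2N}$. Let $\mathcal G\subset\R^{m^2N}$ be the event of Proposition~\ref{prop:regular}. On $\mathcal G$ we apply \eqref{eq:main} to the activation $\sigma/L$ and the weights $LW^0+LH$ and $LW^0+L\tilde H$. Letting $\varepsilon$ decrease to $L\|H-\tilde H\|_1$ gives the assertion with $Z=0$.

In general let $Z=\operatorname{dist}(\gamma,\mathcal G)/\sqrt m$, with the Euclidean distance. Then $\mathbb P(Z>0)\le e^{-m}\le\frac12$. Taking $f=0$ on $\mathcal G$ and $f=\infty$ elsewhere in \eqref{eq:tau} gives $\E e^{mZ^2/4}\le2$. For $\gamma'\in\mathcal G$ put $H^0=W^0(\gamma)-W^0(\gamma')$. Bounding operator norms by Frobenius norms and using Cauchy--Schwarz over the layers, we find $\|H^0\|_1\le|\gamma-\gamma'|/\sqrt m$. Now apply the case already proved at $\gamma'$, with the updates $H^0+H$ and $H^0+\tilde H$, and take the infimum over $\gamma'\in\mathcal G$.
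\end{proof}

\appendix
\section{Comparison with the rough path norm}\label{app}

We prove the second part of Theorem~\ref{thm:main}. Let $m=1$, give $F=X^d$ the maximum norm, and let $W_ky=\sum_\mu w_k^\mu y_\mu$. We use the $\ell^1$ norms on $\R^d$ and $\R^{d\times d}$, which are the norms that enter the estimates of \cite{BFT}. Then $\theta_r^*\varphi=(w^\mu_{r,r+1}\varphi)_\mu=:w_{r,r+1}\otimes\varphi$ has norm $|w_{r,r+1}||\varphi|$.

For $p\ge2$ the lift of $w$ is $\bbW^{\mu\nu}_{k,l}=\sum_{r=k}^{l-1}w^\mu_{k,r}w^\nu_{r,r+1}$. It satisfies $\delta\bbW^{\mu\nu}_{i,j,n}=w^\mu_{i,j}w^\nu_{j,n}$, and one sets
\[
\tn w_p=\|w\|_p+\|\bbW\|_{p/2}^{1/2},\qquad\rho_p(w,\tilde w)=\|w-\tilde w\|_p+\|\bbW-\tilde\bbW\|_{p/2}.
\]
For positive $\varepsilon\ge\rho_p(w,\tilde w)$ define the control
\begin{align*}
\varpi_K={}&|K|/N+\|w\|_{p;K}^p+\|\tilde w\|_{p;K}^p+\varepsilon^{-p}\|w-\tilde w\|_{p;K}^p\\
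&+\|\bbW\|_{p/2;K}^{p/2}+\|\tilde\bbW\|_{p/2;K}^{p/2}+\varepsilon^{-p/2}\|\bbW-\tilde\bbW\|_{p/2;K}^{p/2}.
\end{align*}
For $p<2$ all terms containing lifts are dropped from these definitions. In both cases $\varpi_{0,N}\le3+\tn w_p^p+\tn{\tilde w}_p^p$, so it remains to prove the following.

\begin{proposition}
The pair $(W,\tilde W)$ is $(C\varpi,\varepsilon)$-regular.
\end{proposition}

\begin{proof}
All splittings will have $b=\tilde b=0$. For $p<2$, Definition~\ref{def:young} then holds with $\omega=\varpi$.

Let $p\ge2$. We treat each object together with its counterpart for $\tilde w$ as one pair, with the norm $\max(|g|,|\tilde g|)+|g-\tilde g|/\varepsilon$. A bilinear map of norm at most one, applied to both entries, still has norm at most one. With $v=2\varpi^{1/p}$ we have, in this norm, $|w_K|\le v_K$ and $|\bbW_K|\le v_K^2$.

Let $\cU$ consist of all tests $(\psi_{r+1})_{r\in J}$, where $J$ is any interval and the pairs $\psi_i$ admit pairs of linear maps $\psi_i'\colon\R^d\to X^*$ such that, on $J$,
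\begin{equation}\label{eq:controlled}
|\psi_i|\le1,\quad|\psi'_i|\le\frac1{v_J},\quad|\psi'_{i,j}|\le\frac{v_{i,j}}{v_J^2},\quad|\psi_i-\psi_j-\psi'_jw_{i,j}|\le\frac{v_{i,j}^2}{v_J^2}.
\end{equation}
The required constants belong to $\cU$. For a test in $\cU$ we have $a_r=w_{r,r+1}\otimes\psi_{r+1}=\Xi_{r,r+1}$, where
\[
\Xi_{i,j}=w_{i,j}\otimes\psi_j+\bbW_{i,j}\psi'_j,\qquad(\bbW\psi')_\mu:=\sum_\nu\bbW^{\mu\nu}\psi'e_\nu .
\]
Chen's identity gives
\[
\delta\Xi_{i,j,n}=-w_{i,j}\otimes(\psi_j-\psi_n-\psi'_nw_{j,n})+\bbW_{i,j}\psi'_{j,n},
\]
which has norm at most $2v_{i,n}^3/v_J^2$. By Lemma~\ref{lem:sew} there is $C_0=C_0(p)\ge2$ with
\begin{equation}\label{eq:Abound}
|A_{i,j}-w_{i,j}\otimes\psi_j|\le C_0v_{i,j}^2/v_J,\qquad|A_{i,j}|\le C_0v_{i,j}.
\end{equation}
Take $h=C_0v$. The second bound shows that we have splittings satisfying (R1).

Next let $K=[k,l]\subset J$ and $|\Phi|\le1$, and put
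\[
\chi_i=\Phi^*A_{i,l}/h_K,\qquad\chi'_i=\Phi^*(\,\cdot\otimes\psi_i)/h_K .
\]
By \eqref{eq:Abound}, $|\psi_{i,j}|\le2v_{i,j}/v_J$ and $v_K\le v_J$, these satisfy \eqref{eq:controlled} with $J$ replaced by $K$. This proves (R2).

Finally, \eqref{eq:Abound} applied to $\chi$ gives, for $|y|\le1$,
\[
|\langle\bbA_Ky,\Phi\rangle|=h_K\Bigl|\Bigl\langle\sum_{r\in K}\theta_r^*\chi_{r+1},y\Bigr\rangle\Bigr|\le h_K^2 .
\]
So $W_K$, $\tilde W_K$, $\bbA_K/h_K$ and $\tilde\bbA_K/h_K$ all have operator norm at most $h_K$. Since $m=1$, every excess in Definition~\ref{def:deloc} vanishes, and these arrays are delocalized.
\end{proof}

\end{document}
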